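# A short proof of convergence for a stochastic approximation procedure in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sen and Athreya proved that the procedure $dx=-g(t)\,[f(t,x)\,dt+G\,db]$ converges to the root $\alpha$ of $f$. Here $f$ is Lipschitz in $x$ on bounded time intervals and obeys a sign condition about $\alpha$, uniformly in time. The gain $g\ge0$ is locally square integrable but not integrable, and the initial value and the accumulated noise have bounded second moments. We derive their convergence theorems from one identity: Itô's formula for the square root of one plus the squared error plus the quadratic variation of the noise. It gives convergence with probability one and in mean square together, with no stopping times or supermartingales. Under their fourth moment hypotheses it gives convergence in $r$-th mean for $0<r\le4$, their range being $0<r<4$.

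**Key words:** Stochastic approximation, Itô's formula, maximal inequality.

## 1. Introduction

The method of Robbins and Monro [9] locates a zero $\alpha$ of a function observed with error. Continuous-time versions have been treated by Nevel'son and Khas'minskii [6], Sen and Athreya [11], and Melnikov and Rodkina [5], among others. We are concerned with the theorem of [11], in which the function may vary with time and the error is an Itô differential with a random matrix coefficient.

The usual proofs start from the squared error $\|x(t)-\alpha\|^2$. The stochastic integral in its differential has the error itself as a factor, so it cannot be estimated until the error is under control. In [11] this difficulty is met by stopping the process and building a supermartingale. Convergence in mean then takes a second computation, for the fourth power, and a nonlinear integral inequality.

The shortest earlier route known to us uses the convergence theorem for non-negative semimartingales [4, Ch. 2, §6, Theorem 7], the continuous-time form of the lemma of Robbins and Siegmund [10]. Lazrieva, Sharia and Toronjadze [3, Section 1] give this argument for scalar procedures. It moves the localization and the supermartingale into the theorem quoted, and it leaves the fourth moment to a separate argument.

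In this paper we choose a quantity for which the difficulty does not arise. If $A(t)$ is the quadratic variation of the noise, we take
$$R(t)=\big(1+\|x(t)-\alpha\|^2+A(t)\big)^{1/2}.$$
The stochastic integrand in $dR$ is bounded by the noise coefficient, and the upward drift totals at most $2\sqrt{A}$. Neither bound involves $x$ or $f$. Convergence of the paths and all the moment bounds can then be read from the same line, equation (15).

The ingredients have precedents. Derman and Sacks [2] proved almost sure convergence in discrete time by keeping the component of the noise along the current error and applying a lemma on numerical sequences. Division by a square root containing the quadratic variation is used by Beiglböck and Siorpaes [1] in their pathwise proof of Davis's inequality. Powers of the error below the second appear in [7], together with the Robbins–Siegmund lemma. Our last step, which excludes a positive limit, is the classical one and occurs in [11]. What we add is the use of $R$ to obtain both modes of convergence at once.

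## 2. The problem and results

Conditions (1)–(9) below are those of [11], with the same numbers. Vectors carry the Euclidean norm, and $\|G\|^2=\operatorname{Tr}(GG^\top)$ for matrices. The Borel function $f:[0,\infty)\times\mathbb R^N\to\mathbb R^N$ has the following properties.

(1) For each $T<\infty$ there is a finite $K_T$ with $\|f(t,x_1)-f(t,x_2)\|\le K_T\|x_1-x_2\|$ for all $t\le T$ and all $x_1,x_2$.

(2) There is a point $\alpha$ with $f(t,\alpha)=0$ for all $t$.

(3) For each $\varepsilon>0$ there is $c_\varepsilon>0$ with $(x-\alpha)^\top f(t,x)\ge c_\varepsilon$ whenever $t\ge0$ and $\varepsilon<\|x-\alpha\|<\varepsilon^{-1}$.

In particular $(x-\alpha)^\top f(t,x)\ge0$ everywhere.

Let $b$ be an $M$-dimensional Wiener process relative to a filtration $\{\mathcal F_t\}$, augmented as usual. Let $G$ be a measurable adapted process of $N\times M$ matrices, taken in a progressively measurable version. An input $x$ produces an output $y$ according to
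$$dy(t)=f(t,x(t))\,dt+G(t)\,db(t),\tag{4}$$
and we assume
$$\sup_{t\le T}E\|G(t)\|^2<\infty\quad\text{for each }T<\infty.\tag{5}$$
The measurable gain $g:[0,\infty)\to[0,\infty)$ and the $\mathcal F_0$-measurable initial value satisfy
$$\int_0^\infty g(t)\,dt=\infty,\tag{6}$$
$$\int_0^Tg^2(t)\,dt<\infty\quad\text{for each }T<\infty,\tag{7}$$
$$\int_0^\infty g^2(t)\,E\|G(t)\|^2\,dt<\infty,\tag{8}$$
$$E\|x(0)\|^2<\infty.\tag{9}$$
We write
$$A(t)=\int_0^tg^2(u)\|G(u)\|^2\,du,$$
so that (8) says $EA(\infty)<\infty$.

Theorem 1 sets up the procedure, and Theorems 2 and 3 are the convergence results.

**Theorem 1.** *Under (1)–(9) the equation*
$$x(t)=x(0)-\int_0^tg(u)f(u,x(u))\,du-\int_0^tg(u)G(u)\,db(u)\tag{10}$$
*has a continuous adapted solution, unique up to a null set. If $y$ is the corresponding output, then*
$$x(t)=x(0)-\int_0^tg(u)\,dy(u).\tag{11}$$
*The last integral is the mean-square limit of the finite sums $\int_0^tg_n\,dy$, for any step functions $g_n$ tending to $g$ in $L^2[0,t]$.*

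Thus $x(t)$ is determined by $x(0)$ and the output up to time $t$.

**Theorem 2.** *Under (1)–(9), $x(t)\to\alpha$ with probability one as $t\to\infty$.*

**Theorem 3.** *Assume (1)–(9), and let $p\ge2$ be such that $E\|x(0)\|^p$ and $EA(\infty)^{p/2}$ are finite. Then*
$$E\sup_{t\ge0}\|x(t)-\alpha\|^p<\infty,\qquad \lim_{t\to\infty}E\|x(t)-\alpha\|^r=0\quad(0<r\le p).$$
*The value $p=2$ is always admissible. The value $p=4$ is admissible if*
$$\int_0^\infty g^2(t)\big(E\|G(t)\|^4\big)^{1/2}dt<\infty\tag{8A}$$
*and*
$$E\|x(0)\|^4<\infty.\tag{9A}$$

*Remark.* Theorems 1 and 2 are those of [11]. Theorem 3 of [11] is the conclusion for $0<r<4$ under (8A) and (9A).

## 3. Proofs

From stochastic calculus we use Itô's formula, Itô's isometry and the following maximal inequality. If $h$ is progressively measurable with values in $\mathbb R^M$ and $E\int_0^\infty\|h\|^2du<\infty$, then for $s\ge0$ and $p\ge2$,
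$$E\sup_{t\ge s}\Big|\int_s^th^\top db\Big|^p\le C_p\,E\Big(\int_s^\infty\|h\|^2du\Big)^{p/2},\tag{12}$$
where $C_p$ depends only on $p$. Theorems 1 and 2 need only $p=2$, which is Doob's inequality combined with the isometry. For $p>2$ it is the upper Burkholder–Davis–Gundy inequality [8, Ch. IV, §4].

**(a) Proof of Theorem 1.** This is the standard contraction argument, carried out path by path. Fix $T$ and put
$$m(t)=x(0)-\int_0^tgG\,db,\qquad\Gamma(t)=K_T\int_0^tg\,du.$$
For each continuous path of $m$, define on $C([0,T];\mathbb R^N)$
$$(\Phi v)(t)=m(t)-\int_0^tg(u)f(u,v(u))\,du,\qquad |v|_*=\sup_{t\le T}e^{-2\Gamma(t)}\|v(t)\|.$$
The integral exists by (1), (2) and (7). Since $\int_0^te^{2\Gamma}d\Gamma\le\frac12e^{2\Gamma(t)}$, condition (1) gives $|\Phi v-\Phi v'|_*\le\frac12|v-v'|_*$. So $\Phi$ has a unique fixed point $x$. It is adapted, being the limit of the adapted processes $\Phi^nm$. By uniqueness the solutions for different $T$ agree, which settles (10).

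The constant path $\alpha$ has $\Phi\alpha=m$, so $|x-m|_*\le\frac12|x-\alpha|_*$ and hence $|x-\alpha|_*\le2|m-\alpha|_*$. By (8), (9) and (12), applied to the rows of $gG$, it follows that $E\sup_{u\le T}\|x(u)-\alpha\|^2<\infty$.

For non-random $\varphi\in L^2[0,t]$ put
$$I(\varphi)=\int_0^t\varphi(u) f(u,x(u))\,du+\int_0^t\varphi(u) G(u)\,db(u).$$
We have $\|f(u,x(u))\|\le K_t\|x(u)-\alpha\|$ for $u\le t$. The Schwarz inequality, the isometry and (5) therefore give $E\|I(\varphi)\|^2\le C\int_0^t\varphi^2du$, with $C$ independent of $\varphi$. Hence
$$\int_0^tg_n\,dy=I(g_n)\longrightarrow I(g)=x(0)-x(t)$$
in mean square. ∎

*Remark.* In [11] the $g_n$ take the values of $g$ at the left end points of a partition. Such $g_n$ exist by a familiar averaging device. Set $g=0$ outside $[0,t]$, and let $\pi(u)$ be the last point of the grid $(\theta+\mathbb Z)/n$ not exceeding $u$. The mean over $\theta\in[0,1)$ of $\|g\circ\pi-g\|^2_{L^2[0,t]}$ is at most $\sup_{0\le v\le1/n}\|g(\cdot-v)-g\|_{L^2}^2$, which tends to zero. Choose $\theta$ doing no worse than the mean, and adjoin $0$ and $t$ to the grid. This alters the step function by at most $g(0)/\sqrt n$ in $L^2[0,t]$.

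**(b) Proof of Theorem 2.** Put
$$z=x-\alpha,\qquad R=(1+\|z\|^2+A)^{1/2},\qquad h=\frac{g\,G^\top z}{R},\tag{13}$$
and, with $f$ standing for $f(u,x(u))$,
$$J(t)=\int_0^th^\top db,\qquad B(t)=\int_0^t\frac{dA}{R},\qquad D(t)=\int_0^t\frac{g\,z^\top f+\frac12\|h\|^2}{R}\,du.\tag{14}$$
The processes $B$ and $D$ are non-negative and non-decreasing.

**Proposition 1.** *Under (1)–(9), with probability one, for all $t\ge0$,*
$$R(t)+D(t)=R(0)+B(t)-J(t),\tag{15}$$
$$B(t)\le2\sqrt{A(t)},\qquad\int_0^t\|h\|^2du\le A(t).\tag{16}$$

The computation is given in (d).

By (8) and (16), $B$ has a finite limit almost surely. The same is true of $J$. Indeed, the oscillation of $J$ on $[s,\infty)$ decreases with $s$, and by (12) and (16) its mean square is at most $4C_2\,E[A(\infty)-A(s)]$, which tends to zero.

Fix a path on which (15) holds and $A$, $B$, $J$ have finite limits. Then $R+D$ converges. As $R$ is positive, the non-decreasing function $D$ is bounded, and so $D$ and $R$ converge separately. Hence $\|z\|^2=R^2-1-A$ has a finite limit.

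If this limit were positive, there would be $\varepsilon>0$ and $t_0$ with $\varepsilon<\|z(u)\|<\varepsilon^{-1}$ for all $u\ge t_0$. Then (3) and (6) would give
$$D(\infty)\ge\frac{c_\varepsilon}{\sup_uR(u)}\int_{t_0}^\infty g(u)\,du=\infty,$$
although $D$ is bounded. So $z(t)\to0$. ∎

**(c) Proof of Theorem 3.** Dropping $D$ from (15) gives
$$\sup_t\|z(t)\|\le\sup_tR(t)\le R(0)+2\sqrt{A(\infty)}+\sup_t|J(t)|.\tag{17}$$
The first two terms on the right are in $L^p$ by hypothesis, and the third by (12) and (16). Theorem 2 and dominated convergence now give $E\|z(t)\|^r\to0$ for $0<r\le p$.

For $p=2$ the hypotheses are (8) and (9). For $p=4$, Minkowski's integral inequality shows that $(EA(\infty)^2)^{1/2}$ is at most the integral in (8A). ∎

**(d) Proof of Proposition 1.** Itô's formula and (10) give
$$d(R^2)=d\|z\|^2+dA=-2g\,z^\top f\,dt+2\,dA-2R\,dJ.$$
Thus $d\langle R^2\rangle=4R^2\|h\|^2dt$. Since $R^2\ge1$, we may apply the formula to the square root:
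$$dR=\frac{d(R^2)}{2R}-\frac{d\langle R^2\rangle}{8R^3}=-\frac{g\,z^\top f}{R}\,dt+\frac{dA}{R}-dJ-\frac{\|h\|^2}{2R}\,dt.$$
This is (15). From $R\ge\sqrt{1+A}$ we get $B\le2\sqrt{1+A}-2\le2\sqrt A$. From $R\ge\|z\|$ we get $\|h\|\le g\|G\|$. These give (16). ∎

## 4. Concluding remarks

1. Each term under the root in (13) has a purpose. The constant keeps the root smooth. The term $\|z\|^2$ makes the integrand $h$ no larger than the noise coefficient. The term $A$ makes the upward drift at most $2\sqrt A$ rather than of order $A$, which is why (17) gives the $p$-th moment from $EA(\infty)^{p/2}$. No estimate for $x$ is needed before (15) is used, and the constants $K_T$ do not enter (15)–(17).

2. One might hope to argue only from the convergence of the accumulated noise $\int_0^tgG\,db$, treating the rest as an ordinary differential equation. Under (1)–(3) that information is insufficient. Identify $\mathbb R^2$ with $\mathbb C$, and take $\alpha=0$, $g=1$ and $f(t,x)=(1-2it)x$. Conditions (1)–(3) hold, and $x(t)=e^{it^2}$ solves
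$$x(t)=1-\int_0^tf(u,x(u))\,du+\int_0^te^{iu^2}du.$$
The last term is a convergent Fresnel integral, yet $|x(t)|=1$ for all $t$. The proof above uses instead the convergence of $J$, which is the noise taken along the current error.

3. The range $r\le p$ in Theorem 3 cannot be enlarged under its hypotheses. With $G=0$, $g=1$ and $f(t,x)=x-\alpha$ we have $z(t)=e^{-t}z(0)$, which has no more finite moments than $z(0)$.
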